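# Rashomon Sets in Orthogonal Regression: Certification, Coverage, and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing inner and outer confidence sets for a Rashomon set of near-optimal models have coverage guarantees, but the precision attainable by such sets has not been determined. We determine it for all subsets of $p$ orthonormal components, under Gaussian errors with known variance, a fixed relative tolerance, and an unknown arrangement of the coefficients. For dense signals whose empirical distribution and second moment converge, we obtain the exact exponential growth rates of the largest inner set and the smallest outer set, except for the inner rate at one critical tolerance. Below that tolerance, the probability of naming even one member tends to zero, although there are exponentially many. For sparse signals with bounded and strong components, and with oracle risk well above $\sqrt p$ and well below $p$ in noise units, the rates have closed forms. A single construction, with finite-sample coverage at every coefficient vector, attains the rates in both regimes. It also determines the logarithm of the number of members to first order, even when no member can be identified. In the same regimes, the coordinatewise construction of Cui and Yang (2026) yields an empty inner set and an outer set of $2^{p-o(p)}$ models with probability tending to one.

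## 1 Introduction

### 1.1 Rashomon sets and confidence sets of models

Many regression models can have nearly the same risk, and reporting one of them conceals the others. Breiman (2001) called this the Rashomon effect. The models whose risks lie within a tolerance of the optimum form the Rashomon set. Its members are used to assess variable importance (Fisher et al., 2019), and its size is used to explain the existence of simple accurate models (Semenova et al., 2022).

Since risks are unknown, membership must be inferred. Hansen et al. (2011), Ferrari and Yang (2015), Cox and Battey (2017), and Lei (2020) construct sets of models intended to contain a true or best model. Fisher et al. (2019) expand and contract an empirical Rashomon set to obtain population bounds. Paes et al. (2023) relate the tolerance to the statistical distinguishability of models.

### 1.2 Precision of inner and outer sets

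In their comparison of model selection and model averaging, Cui and Yang (2026, Section 6.4) construct two sets from the data. With prescribed probability, the inner set is contained in the Rashomon set and the outer set contains it. The two cardinalities then bound the number of near-optimal models. For all subsets of an orthonormal basis, their sets are obtained from Bonferroni intervals for the squared coefficients. They observe that the resulting bounds can be far apart. This raises three questions.

- *How much of the imprecision is unavoidable?* A wide gap may reflect either a conservative construction or a lack of information. Separating the two requires bounds for every procedure.

- *Can one procedure attain the limits?* The limits depend on the unknown signal strengths, while coverage must hold at every coefficient vector.

- *Must models be identified before they can be counted?* Inner and outer sets count models by listing them, which may be the harder task.

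### 1.3 Our contributions

We answer these questions for the all-subset family in an orthonormal basis, with Gaussian errors, known variance, and a fixed tolerance. The asymptotic results concern the dense and sparse regimes of Assumptions 1 and 2. Our impossibility results average over rearrangements of a given coefficient vector, and they hold even if its entries are known up to order.

- *Exact limits under dense signals.* We give variational formulas for the growth rates of the Rashomon set, the largest inner set, and the smallest outer set. The inner rate is attained above an explicit critical tolerance, and below it no member can be certified. The probability of a valid answer that improves on these rates tends to zero.

- *An exponential gap.* Suppose the limiting coefficient magnitudes are not all equal and the tolerance is below an explicit saturation level. Then every estimate of a dense Rashomon set has an exponentially small product of precision and recall.

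- *Explicit limits under sparse signals.* The three rates have closed forms. For one coefficient vector of Cui and Yang (2026), at tolerance $0.05$, a valid outer set needs $|\mathcal R|^{5-o(1)}$ models to cover the all-subset Rashomon set $\mathcal R$.

- *An adaptive optimal construction.* One finite-sample confidence region attains the limits without knowledge of the regime or the signal distribution. It also gives a confidence interval for $\log|\mathcal R|$ with vanishing relative length.

To our knowledge, matching upper and lower bounds for these sets have not been obtained before. The closest mathematical work is that of Barvinok and Samorodnitsky (2007). They minimize the expected maximum weight of a family of subsets of given cardinality, for symmetric, identically distributed weights. We apply their induction, which was inspired by Talagrand (1995), to asymmetric posterior weights that vary across components. We also use the compound decision viewpoint of Robbins (1951) and typical-sequence arguments from information theory (Csiszár and Körner, 2011).

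Section 2 gives the set-up. Sections 3 and 4 state the limits for dense and sparse signals, and Section 5 constructs sets that attain them. Section 6 discusses what remains open. All proofs are in the Appendix.

## 2 Model set-up

Let

$$
\boldsymbol y=\sqrt n\sum_{j=1}^p\theta_j\boldsymbol\phi_j+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N(\boldsymbol 0,\sigma^2\boldsymbol I_n),
$$

where $\boldsymbol\phi_1,\ldots,\boldsymbol\phi_p$ are orthonormal and $\sigma^2>0$ is known. Put $x_j=\sqrt n\,\theta_j/\sigma$ and $Z_j=\boldsymbol\phi_j^{\mathsf T}\boldsymbol y/\sigma$. Then $\boldsymbol Z\sim N(\boldsymbol x,\boldsymbol I_p)$, and we write $\Pr_{\boldsymbol x}$ for this law. Limits are taken as $p=p_n\to\infty$, and $\boldsymbol x$ may depend on $n$.

A model is a nonempty set $S\subseteq\{1,\ldots,p\}$. At a standardized coefficient vector $\boldsymbol v$, its least squares risk and the oracle selection risk, in units of $\sigma^2/n$, are

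$$
R(S,\boldsymbol v)=|S|+\sum_{j\notin S}v_j^2,\qquad s(\boldsymbol v)=\min_S R(S,\boldsymbol v).
$$

With $M_c(\boldsymbol v)=\sum_j\min(v_j^2,c)$, we have $M_1(\boldsymbol v)\le s(\boldsymbol v)\le M_1(\boldsymbol v)+1$. The Rashomon set is

$$
\mathcal R(\varepsilon,\boldsymbol v)=\{S:R(S,\boldsymbol v)\le(1+\varepsilon)s(\boldsymbol v)\}.
$$

We write $\mathcal R$ and $s$ for these objects at the true coefficients. Thus $\mathcal R$ is the set $\mathcal R_{n,\mathrm{AS}}(\varepsilon)$ of Cui and Yang (2026).

A *procedure* is a possibly randomized map from $\boldsymbol Z$ to a collection $\hat{\mathcal F}$ of models. The full-model residual is independent of $\boldsymbol Z$ and has a known law, so it counts as randomization.

Let $\mathbb Q$ be the law under which the true coefficient vector is a uniformly random permutation $\boldsymbol x^\pi$ of $\boldsymbol x$. Procedures may depend on $\boldsymbol x$, but not on $\pi$.

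**Remark 1 (Meaning of the limits).** A procedure with coverage $1-\alpha$ at every coefficient vector has coverage at least $1-\alpha$ under $\mathbb Q$. The size restrictions below therefore hold for it with probability at least $1-\alpha-o(1)$ at some rearrangement of $\boldsymbol x$. If the procedure is permutation equivariant, the same statements hold under $\Pr_{\boldsymbol x}$ itself. Both constructions discussed in Section 5 are equivariant. The limits do not apply when the order of the coefficient magnitudes is known.

## 3 Limits of inference under dense signals

This section treats signals whose oracle risk is proportional to $p$.

**Assumption 1.** The empirical distribution of $x_1,\ldots,x_p$ converges weakly to a law $\nu\ne\delta_0$, and $p^{-1}\|\boldsymbol x\|^2\to\int t^2\,\nu(dt)<\infty$.

Let $X\sim\nu$, $Z\mid X\sim N(X,1)$, and $W=X^2-1$. The variable $W$ is the change in risk caused by omitting a component. Define

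$$
\rho=\mathbb E\min(X^2,1),\qquad b=(1+\varepsilon)\rho-1,\qquad
\varepsilon_c=\frac{\mathbb E\min\{\mathbb E(X^2\mid Z),1\}}{\rho}-1 .
$$

The conditional law of $X$ given $Z$ has the same null sets as $\nu$. By Jensen's inequality, $\varepsilon_c\ge0$, with strict inequality exactly when both $\{X^2<1\}$ and $\{X^2>1\}$ have positive probability.

### 3.1 Main results

Let $F_Z^{-1}$ be the conditional quantile function of $W$ given $Z$. For $q\in[0,1]$, define the random costs

$$
H_{\rm in}(q)=\int_{1-q}^1F_Z^{-1}(t)\,dt,\qquad H_0(q)=qW,\qquad H_{\rm out}(q)=\int_0^qF_Z^{-1}(t)\,dt .
$$

Let $h(q)=-q\log q-(1-q)\log(1-q)$. For $\bullet\in\{\mathrm{in},0,\mathrm{out}\}$, set

$$
\psi_\bullet(\beta)=\mathbb E\max_{0\le q\le1}\{h(q)-\beta H_\bullet(q)\},\qquad
\Sigma_\bullet=\inf_{\beta\ge0}\{\beta b+\psi_\bullet(\beta)\}. \tag{1}
$$

In particular, $\psi_0(\beta)=\mathbb E\log(1+e^{-\beta W})$.

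**Theorem 1.** *Suppose that Assumption 1 holds, and fix $\varepsilon>0$.*

*(i) $p^{-1}\log|\mathcal R|\to\Sigma_0>0$.*

*(ii) For every sequence of procedures and every real $a>\Sigma_{\rm in}$,*

$$
\mathbb Q\{\hat{\mathcal F}\subseteq\mathcal R,\ |\hat{\mathcal F}|\ge e^{pa}\}\to0 .
$$

*If $\varepsilon<\varepsilon_c$, then $\Sigma_{\rm in}=-\infty$ and $\mathbb Q\{\varnothing\ne\hat{\mathcal F}\subseteq\mathcal R\}\to0$.*

*(iii) For every sequence of procedures and every $a<\Sigma_{\rm out}$,*

$$
\mathbb Q\{\hat{\mathcal F}\supseteq\mathcal R,\ |\hat{\mathcal F}|\le e^{pa}\}\to0 .
$$

Theorem 4 shows that $\Sigma_{\rm out}$ is attained for every $\varepsilon>0$, and $\Sigma_{\rm in}$ for every $\varepsilon>\varepsilon_c$.

To interpret (1), consider the components observed near a common value $z$. The ways of omitting a fraction $q$ of them contribute entropy $h(q)$ per component, and the data do not distinguish these ways. An inner set containing them all must tolerate the worst one, which omits the largest coefficients and costs $H_{\rm in}(q)$. An outer set must allow for the best one, which costs $H_{\rm out}(q)$.

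The threshold $\varepsilon_c$ has a classical meaning, since $(1+\varepsilon_c)\rho$ is the Bayes risk of the inclusion decision for one component. The rates above the threshold use the whole posterior distribution, because exponentially many models must be correct simultaneously.

### 3.2 Overlap with an estimated set

An estimate might be useful without lying inside $\mathcal R$ or containing it. Its precision is $|\hat{\mathcal F}\cap\mathcal R|/|\hat{\mathcal F}|$, and its recall is $|\hat{\mathcal F}\cap\mathcal R|/|\mathcal R|$. The next result bounds their product.

Let $\bar\varepsilon=(1+\mathbb EX^2)/(2\rho)-1$ be the limiting relative excess risk of a uniformly chosen model. For $0<\varepsilon<\bar\varepsilon$, let $\beta$ attain the infimum defining $\Sigma_0$, and put

$$
g=\frac1{1+e^{\beta W}},\qquad
\kappa(Z)=\{\mathbb E(\sqrt g\mid Z)\}^2+\{\mathbb E(\sqrt{1-g}\mid Z)\}^2,\qquad
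\Delta=-\mathbb E\log\kappa(Z).
$$

**Theorem 2.** *Suppose that Assumption 1 holds, $X^2$ is not almost surely constant, and $0<\varepsilon<\bar\varepsilon$ is fixed. Then $\Delta>0$. For every sequence of procedures and every $\gamma>0$,*

$$
\mathbb Q\left\{|\hat{\mathcal F}\cap\mathcal R|^2\le e^{-p(\Delta-\gamma)}\,|\hat{\mathcal F}|\,|\mathcal R|\right\}\to1 .
$$

*Moreover, $\Sigma_{\rm out}\ge\Sigma_0+\Delta$, and $\Sigma_{\rm in}\le\Sigma_0-\Delta$ if $\varepsilon\ne\varepsilon_c$.*

Under these conditions, an estimate of the correct size contains an exponentially small fraction of the Rashomon set. The cardinalities of any valid inner and outer sets differ by an exponential factor.

**Example 1 (A smooth signal profile).** Consider all subsets for the smooth profile in Experiment 2 of Cui and Yang (2026). Assumption 1 holds with $X^2=0.5+3.5T^2$, where $T$ is uniform on $[0,1]$. Then $\rho=1-1/(3\sqrt7)$, $\mathbb EX^2=5/3$, and $\bar\varepsilon>0.52$. The exponential gap is therefore present at every fixed positive tolerance up to 52%. Since $X^2$ takes values on both sides of one, we also have $\varepsilon_c>0$.

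## 4 Limits of inference under sparse signals

We next allow strong components and an oracle risk much smaller than $p$.

**Assumption 2.** There are a constant $B$ and possibly empty sets $A\subseteq\{1,\ldots,p\}$ such that $|x_j|\le B$ for $j\notin A$ and $\min_{j\in A}x_j^2/\log p\to\infty$, with $\min\varnothing=\infty$. In addition, $s/\sqrt p\to\infty$ and $s/p\to0$.

Neither $A$ nor $B$ is known. Define

$$
\lambda=\log(p/s),\qquad k=|A|,\qquad D=\sum_{j\notin A}(x_j^2-1)_+,\qquad m_+=\max_{S\in\mathcal R}|S| .
$$

The quantity $D$ is the cost of missing the bounded components that lie above the noise level. The integer $m_+$ is the right endpoint $m_{n,+}(\varepsilon)$ of the Rashomon interval that Cui and Yang (2026) obtain for the completely ordered nested path.

**Theorem 3.** *Suppose that Assumption 2 holds, and fix $\varepsilon,\gamma>0$.*

*(i) $\log|\mathcal R|=\{1+o(1)\}\,\varepsilon s\lambda$.*

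*(ii) For every sequence of procedures,*

$$
\mathbb Q\left\{\hat{\mathcal F}\subseteq\mathcal R,\ |\hat{\mathcal F}|\ge e^{(\varepsilon s-D+\gamma s)\lambda}\right\}\to0 .
$$

*In particular, $\mathbb Q\{\varnothing\ne\hat{\mathcal F}\subseteq\mathcal R\}\to0$ if $\varepsilon<\liminf D/s$.*

*(iii) For every sequence of procedures,*

$$
\mathbb Q\left\{\hat{\mathcal F}\supseteq\mathcal R,\ |\hat{\mathcal F}|\le e^{(m_+-k-\gamma s)\lambda}\right\}\to0 .
$$

In units of $\lambda$, the inner, true, and outer logarithmic sizes are thus $\varepsilon s-D$, $\varepsilon s$, and $m_+-k$, up to $o(s)$. An inner set spends part of the tolerance on signals it cannot locate. An outer set must list their possible locations.

**Example 2 (Strong and moderate components).** Consider all subsets for the long-block coefficients in Experiment 2 of Cui and Yang (2026). Here $p=\lfloor n^{2/3}\rfloor$. There are $k=\lfloor\sqrt n\rfloor$ components with $x_j^2=\sqrt n$ and $\lfloor k/4\rfloor$ components with $x_j^2=4$, and the rest vanish. Hence $s\sim5k/4$, $D\sim3s/5$, and $m_+=\lfloor(1+\varepsilon)s\rfloor$. In units of $s\lambda$, the three rates are

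$$
\varepsilon-\tfrac35,\qquad\varepsilon,\qquad\varepsilon+\tfrac15 .
$$

No member can be certified at a tolerance below 60%. At $\varepsilon=0.05$, a valid outer set needs $|\mathcal R|^{5-o(1)}$ models.

## 5 Confidence sets that attain the limits

### 5.1 A finite-sample construction

We retain a coefficient vector if its residuals behave like Gaussian noise that is independent of the coefficients. Fix $0<\alpha<1$, and let

$$
\tau=\sqrt{2\log(6p/\alpha)},\qquad J(\boldsymbol v)=\{j:|v_j|\le3\tau\},\qquad
\Lambda=\tfrac12\{\delta_0+N(0,1)\}\otimes N(0,1).
$$

Let $\mathcal C$ consist of all $\boldsymbol v\in\mathbb R^p$ satisfying

$$
\max_j|Z_j-v_j|\le\tau, \tag{2}
$$

$$
\Big|\sum_{j\in J(\boldsymbol v)}(Z_j^2-1-v_j^2)\Big|^2\le\frac3\alpha\sum_{j\in J(\boldsymbol v)}(2+4v_j^2), \tag{3}
$$

$$
\int\Big|\sum_{j=1}^pe^{i\zeta v_j}\big(e^{i\omega Z_j}-e^{i\omega v_j-\omega^2/2}\big)\Big|^2\Lambda(d\zeta,d\omega)\le\frac{3p}\alpha. \tag{4}
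$$

Empirical characteristic functions are a familiar tool for functionals of normal means; see Jin (2008). In (4) they also constrain how the coefficients are paired with the observations.

For $\mathcal C\ne\varnothing$, define

$$
\hat{\mathcal R}^{\rm in}=\bigcap_{\boldsymbol v\in\mathcal C}\mathcal R(\varepsilon,\boldsymbol v),\qquad
\hat{\mathcal R}^{\rm out}=\bigcup_{\boldsymbol v\in\mathcal C}\mathcal R(\varepsilon,\boldsymbol v),
$$

$$
\underline N=\min_{\boldsymbol v\in\mathcal C}|\mathcal R(\varepsilon,\boldsymbol v)|,\qquad
\overline N=\max_{\boldsymbol v\in\mathcal C}|\mathcal R(\varepsilon,\boldsymbol v)| .
$$

If $\mathcal C=\varnothing$, report the empty inner set, the full outer set, and $[\underline N,\overline N]=[1,2^p-1]$. The passage from a region to inner and outer sets is the one used by Cui and Yang (2026). The region is different, and the count is optimized directly over it.

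**Theorem 4.** *(i) For every $p$ and $\boldsymbol x$, the event $\mathcal E=\{\boldsymbol x\in\mathcal C\}$ has $\Pr_{\boldsymbol x}$-probability at least $1-\alpha$. On $\mathcal E$, simultaneously for all $\varepsilon\ge0$,*

$$
\hat{\mathcal R}^{\rm in}\subseteq\mathcal R\subseteq\hat{\mathcal R}^{\rm out},\qquad \underline N\le|\mathcal R|\le\overline N .
$$

*(ii) Suppose that Assumption 1 holds, and fix $\varepsilon,\gamma>0$. On $\mathcal E$, apart from an event of probability $o(1)$,*

$$
\log|\hat{\mathcal R}^{\rm out}|\le p(\Sigma_{\rm out}+\gamma),\qquad \log(\overline N/\underline N)\le\gamma p,
$$

*and $\log|\hat{\mathcal R}^{\rm in}|\ge p(\Sigma_{\rm in}-\gamma)$ if $\varepsilon>\varepsilon_c$.*

*(iii) Suppose that Assumption 2 holds, and fix $\varepsilon,\gamma>0$. For all sufficiently large $p$, on $\mathcal E$,*

$$
\log|\hat{\mathcal R}^{\rm out}|\le(m_+-k+\gamma s)\lambda,\qquad \log(\overline N/\underline N)\le\gamma s\lambda,
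$$

*and $\log|\hat{\mathcal R}^{\rm in}|\ge(\varepsilon s-D-\gamma s)\lambda$ whenever $\varepsilon s-D\ge\gamma s$.*

These rates match Theorems 1 and 3, where the procedure may know the coefficients up to order. In both regimes, adapting to the unknown coefficients while retaining coverage on all of $\mathbb R^p$ therefore has no first-order cost.

**Remark 2 (Counting without identification).** In both regimes, with probability at least $1-\alpha-o(1)$, both $\log\underline N$ and $\log\overline N$ equal $\{1+o(1)\}\log|\mathcal R|$. This includes tolerances at which the probability of naming any member tends to zero. Under the conditions of Theorem 2, and in Example 2, the cardinalities of inner and outer sets cannot give this precision.

### 5.2 Comparison with coordinatewise intervals

Let $F_{1,t}$ be the distribution function of a noncentral $\chi^2_1$ variable with noncentrality $t$. In noise units, Cui and Yang (2026) use the region $\{\boldsymbol v:t_j^-\le v_j^2\le t_j^+\text{ for all }j\}$, where

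$$
t_j^-=\inf\Big\{t\ge0:F_{1,t}(Z_j^2)\le1-\frac\alpha{2p}\Big\},\qquad
t_j^+=\inf\Big\{t\ge0:F_{1,t}(Z_j^2)\le\frac\alpha{2p}\Big\}.
$$

**Proposition 1.** *Suppose that Assumption 1 or 2 holds, and fix $\varepsilon\ge0$. The inner set obtained from this region is empty with probability tending to one. The outer set has logarithmic cardinality $p\log2-o_P(p)$.*

This inner set is eventually empty however large the fixed tolerance is. Under Assumption 2, the outer set of Theorem 4 has only $e^{o(p)}$ members on $\mathcal E$.

## 6 Conclusion

For all-subset selection in an orthonormal Gaussian model with known variance, we have determined the first-order logarithmic sizes of optimal inner and outer Rashomon confidence sets. The results cover a dense and a sparse regime, with the coefficients in unknown order. One confidence region attains the limits in both. The number of near-optimal models can be determined on the logarithmic scale even when none of them can be identified.

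Our theorems do not settle the inner set at the critical tolerance, the case $s=O(\sqrt p)$, or the corresponding problems for unknown variance and nested families. The construction also involves optimization over a nonconvex region, and we make no claim of computational efficiency.

## Appendix: Proofs

When convenient, we identify a model $S$ with its omission vector $\boldsymbol u\in\{0,1\}^p\setminus\{\boldsymbol 1\}$, where $u_j=\mathbf 1\{j\notin S\}$. Then

$$
R(S,\boldsymbol v)=p+\sum_ju_j(v_j^2-1). \tag{5}
$$

We use the standard change-of-measure inequality

$$
\mathbb Q(E)\,\log\{1/\mathbb P(E)\}\le \mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2, \tag{6}
$$

which follows from data processing applied to $\mathbf 1_E$. Conditioning on $\boldsymbol Z$ always includes conditioning on the randomization of the procedure.

### A.1 Auxiliary lemmas

**Lemma 1.** *Let $\varepsilon>0$, and assume $\varepsilon>\varepsilon_c$ if $\bullet=\mathrm{in}$. Then the infimum in (1) is attained, and*

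$$
\Sigma_\bullet=\sup\{\mathbb Eh(q):\mathbb EH_\bullet(q)<b\}>0 .
$$

*Here $q$ ranges over measurable $[0,1]$-valued functions of $X$ when $\bullet=0$, and of $Z$ otherwise. Continuous functions give the same supremum. If $\varepsilon<\varepsilon_c$, then $\Sigma_{\rm in}=-\infty$.*

*Proof.* Put $\underline b=\mathbb E\min_qH_\bullet(q)$. For $\bullet\in\{0,\mathrm{out}\}$, we have $\underline b=\mathbb E\min(W,0)=\rho-1$. The function $H_{\rm in}$ is concave, with endpoint values $0$ and $\mathbb E(W\mid Z)$, so in that case $\underline b=(1+\varepsilon_c)\rho-1$. The bound $\psi_\bullet(\beta)\le\log2-\beta\underline b$ proves the last assertion.

For $y>\underline b$, let $\Phi(y)=\sup\{\mathbb Eh(q):\mathbb EH_\bullet(q)<y\}$. This function is concave. For $\bullet\in\{0,\mathrm{out}\}$, concavity follows from convexity of $H_\bullet$ and concavity of $h$. For $\bullet=\mathrm{in}$, the law of $Z$ has no atoms. By Lyapunov's convexity theorem, any convex combination of the pairs $(\mathbb Eh(q_i),\mathbb EH_{\rm in}(q_i))$, $i=1,2$, is obtained by using $q_1$ on a Borel set and $q_2$ on its complement.

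Also, $\Phi$ is nonnegative, nondecreasing, and eventually equal to $\log2$. Concavity therefore makes it positive on $(\underline b,\infty)$.

Let $\beta\ge0$ be a supergradient of $\Phi$ at $b$. For any $q$ and any $y>\mathbb EH_\bullet(q)$,

$$
\mathbb Eh(q)\le\Phi(y)\le\Phi(b)+\beta(y-b).
$$

Let $y\downarrow\mathbb EH_\bullet(q)$, and take $q$ to be a measurable pointwise maximizer in (1). This gives $\beta b+\psi_\bullet(\beta)\le\Phi(b)$. The reverse inequality holds for every $\beta\ge0$ by definition. Finally, every measurable $q$ is an almost sure limit of continuous $[0,1]$-valued functions, and dominated convergence applies. ∎

**Lemma 2.** *For $\boldsymbol t\in\mathbb R^p$, let $N(\boldsymbol t,y)=|\{\boldsymbol u\in\{0,1\}^p:\langle\boldsymbol u,\boldsymbol t\rangle\le y\}|$. For $\beta\ge0$ and $\boldsymbol q\in[0,1]^p$,*

$$
\log N(\boldsymbol t,y)\le\beta y+\sum_j\log(1+e^{-\beta t_j}),
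$$

$$
\log N\big(\boldsymbol t,\langle\boldsymbol q,\boldsymbol t\rangle+\|\boldsymbol t\|\big)\ge\sum_jh(q_j)-2\sqrt p-\log2 .
$$

*Proof.* For the first bound, sum $e^{\beta(y-\langle\boldsymbol u,\boldsymbol t\rangle)}$ over the cube.

For the second, let $U_j$ be independent Bernoulli$(q_j)$ variables with joint mass function $\mu$. The variance of $\langle\boldsymbol U,\boldsymbol t\rangle$ is at most $\|\boldsymbol t\|^2/4$. The variable $-\log\mu(\boldsymbol U)$ has mean $\sum_jh(q_j)$. Its variance is at most $p$, since $q(1-q)\log^2\{q/(1-q)\}\le1$.

By Chebyshev's inequality, with probability at least $1/2$ we have both

$$
\langle\boldsymbol U,\boldsymbol t\rangle\le\langle\boldsymbol q,\boldsymbol t\rangle+\|\boldsymbol t\|
\quad\text{and}\quad
\mu(\boldsymbol U)\le\exp\Big\{-\sum_jh(q_j)+2\sqrt p\Big\}.
$$

Counting the points of this event proves the bound. ∎

The next lemma and its proof adapt Theorem 4.2 of Barvinok and Samorodnitsky (2007).

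**Lemma 3.** *Let $W_1,\ldots,W_p$ be independent and integrable. Let $H_j(q)$ be the integral of the quantile function of $W_j$ over $[1-q,1]$. For nonempty $\mathcal F\subseteq\{0,1\}^p$ and $\beta\ge0$,*

$$
\log|\mathcal F|\le\beta\,\mathbb E\max_{\boldsymbol u\in\mathcal F}\langle\boldsymbol u,\boldsymbol W\rangle+\sum_j\max_q\{h(q)-\beta H_j(q)\}.
$$

*Proof.* Write $\Gamma(\mathcal F)$ for the expected maximum. Let $\mathcal F_0,\mathcal F_1\subseteq\{0,1\}^{p-1}$ be the sections of $\mathcal F$ in the last coordinate, and put $q=|\mathcal F_1|/|\mathcal F|$. Represent $W_p$ as its quantile function evaluated at an independent uniform variable. Maximize over $\mathcal F_1$ when that variable exceeds $1-q$, and over $\mathcal F_0$ otherwise. Dropping terms with zero weight, we obtain

$$
\Gamma(\mathcal F)\ge(1-q)\Gamma(\mathcal F_0)+q\Gamma(\mathcal F_1)+H_p(q).
$$

On the other hand, $\log|\mathcal F|=h(q)+(1-q)\log|\mathcal F_0|+q\log|\mathcal F_1|$. The claim follows by induction from the trivial case $p=0$. ∎

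### A.2 Proof of Theorem 1

**Part (i).** Assumption 1 gives $(1+\varepsilon)s-p=pb+o(p)$. Apply Lemma 2 with $t_j=x_j^2-1$. By (5), its first bound gives $\limsup p^{-1}\log|\mathcal R|\le\Sigma_0$.

Uniform integrability gives $\max_j|t_j|=o(p)$. Since $\sum_j|t_j|=O(p)$, it follows that $\|\boldsymbol t\|=o(p)$. Take a continuous $q$ with $\mathbb E\{q(X)W\}<b$ and $\mathbb Eh(q(X))>0$. The second bound, with $q_j=q(x_j)$, gives

$$
\liminf p^{-1}\log|\mathcal R|\ge\mathbb Eh(q(X)),
$$

because removing the empty model changes the count by at most one. Lemma 1 completes the proof.

**A comparison experiment.** Let $X_1,\ldots,X_p$ be independent with law $\nu$, and put $W_j=X_j^2-1$. Arrange the entries of $\boldsymbol x$ in the same order as those of $\boldsymbol X$, breaking ties at random. The result is a uniformly random permutation $\boldsymbol x^\pi$.

The quantity $p^{-1}\|\boldsymbol X-\boldsymbol x^\pi\|^2$ is the squared quadratic Wasserstein distance between the two empirical laws. Both laws converge to $\nu$ in that distance, the random one almost surely. The quantity is also bounded by the uniformly integrable sequence $2p^{-1}(\|\boldsymbol X\|^2+\|\boldsymbol x\|^2)$. Hence $\mathbb E\|\boldsymbol X-\boldsymbol x^\pi\|^2=o(p)$.

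Given $(\boldsymbol X,\pi)$, let $\boldsymbol Z\sim N(\boldsymbol x^\pi,\boldsymbol I_p)$ under $\mathbb Q$, and let $\boldsymbol Z\sim N(\boldsymbol X,\boldsymbol I_p)$ under $\mathbb P$. All further randomization uses the same conditional laws under both measures. Then

$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\tfrac12\mathbb E\|\boldsymbol X-\boldsymbol x^\pi\|^2=o(p).
$$

Call an event *rare* if its $\mathbb P$-probability is $O(e^{-cp})$ for some $c>0$. By (6), rare events have $\mathbb Q$-probability tending to zero. Under $\mathbb P$, the pairs $(X_j,Z_j)$ are independent copies of $(X,Z)$.

By the Cauchy–Schwarz inequality, $\sum_j|X_j^2-(x_j^\pi)^2|=o_{\mathbb Q}(p)$. Thus, uniformly over models,

$$
R(S,\boldsymbol x^\pi)-(1+\varepsilon)s=\langle\boldsymbol u,\boldsymbol W\rangle-pb+o_{\mathbb Q}(p). \tag{7}
$$

For $L>0$, write $W^L=\min(W,L)$ and $W_j^L=\min(W_j,L)$. These variables lie in $[-1,L]$.

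**Part (ii).** Since $\psi_{\rm in}$ is continuous, there are $\beta,\eta>0$ with

$$
a>\beta(b+3\eta)+\psi_{\rm in}(\beta)+\eta .
$$

Choose $L$ with $\mathbb E(W-L)_+\le\eta$. Define $H^L_{\rm in}$ from $W^L$ in place of $W$, and put

$$
f(Z)=\max_q\{h(q)-\beta H^L_{\rm in}(q)\}\in[0,\log2+\beta].
$$

We have $0\le H_{\rm in}(q)-H_{\rm in}^L(q)\le\mathbb E\{(W-L)_+\mid Z\}$, so $\mathbb Ef(Z)\le\psi_{\rm in}(\beta)+\beta\eta$. By Hoeffding's inequality, outside a rare event,

$$
\sum_jf(Z_j)\le p\{\psi_{\rm in}(\beta)+\beta\eta+\eta\}.
$$

Suppose that this bound holds and that $|\hat{\mathcal F}|\ge e^{pa}$. Put $T=\max_{\boldsymbol u\in\hat{\mathcal F}}\langle\boldsymbol u,\boldsymbol W^L\rangle$. Given $\boldsymbol Z$, the family is fixed and the $W_j^L$ are independent under $\mathbb P$. Lemma 3 gives $\mathbb E_{\mathbb P}(T\mid\boldsymbol Z)\ge p(b+2\eta)$.

Changing one weight changes $T$ by at most $L+1$. The bounded differences inequality (McDiarmid, 1989) yields

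$$
\mathbb P\{T\le p(b+\eta)\mid\boldsymbol Z\}\le\exp\{-2p\eta^2/(L+1)^2\}.
$$

Hence $\{|\hat{\mathcal F}|\ge e^{pa},\ T\le p(b+\eta)\}$ is rare. By (7), $\varnothing\ne\hat{\mathcal F}\subseteq\mathcal R$ implies $T\le pb+o_{\mathbb Q}(p)$. This proves the first assertion. For $\varepsilon<\varepsilon_c$, Lemma 1 allows $a=0$, which proves the second.

**Part (iii).** Since $\Sigma_{\rm out}>0$, we may assume $a\ge0$. By Lemma 1, there are $q$ and $\eta>0$ such that

$$
\mathbb Eh(q(Z))>a+\eta,\qquad \mathbb EH_{\rm out}(q(Z))<b-3\eta .
$$

Let $U_j$ indicate that $W_j$ lies in the lowest fraction $q(Z_j)$ of its $\mathbb P$-conditional law given $Z_j$, with independent randomization at atoms. Under $\mathbb P$, the triples $(X_j,Z_j,U_j)$ are independent and identically distributed, with

$$
\mathbb P(U_j=1\mid Z_j)=q(Z_j),\qquad \mathbb E_{\mathbb P}(U_jW_j)=\mathbb EH_{\rm out}(q(Z)).
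$$

Choose $L$ with $\mathbb E(W-L)_+<\eta$. The event $\{\langle\boldsymbol U,\boldsymbol W^L\rangle>p(b-2\eta)\}$ is rare by Hoeffding's inequality. The event $\{\boldsymbol U=\boldsymbol 1\}$ is rare because $\mathbb Eq(Z)<1$. Moreover, $\sum_j(W_j-L)_+\le p\eta$ with $\mathbb Q$-probability tending to one. By (7), $\mathbb Q(\boldsymbol U\in\mathcal R)\to1$.

Let $\mu_{\boldsymbol Z}$ be the $\mathbb P$-conditional mass function of $\boldsymbol U$ given $\boldsymbol Z$. The variable $-\log\mu_{\boldsymbol Z}(\boldsymbol U)$ is a sum of $p$ independent, identically distributed, nonnegative terms, each with mean $\mathbb Eh(q(Z))>a+\eta$. By Chernoff's bound, $\{\mu_{\boldsymbol Z}(\boldsymbol U)>e^{-p(a+\eta)}\}$ is rare. Conditioning on $\boldsymbol Z$ also gives

$$
\mathbb P\{\boldsymbol U\in\hat{\mathcal F},\ |\hat{\mathcal F}|\le e^{pa},\ \mu_{\boldsymbol Z}(\boldsymbol U)\le e^{-p(a+\eta)}\}\le e^{-p\eta}.
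$$

Thus $\{\boldsymbol U\in\hat{\mathcal F},\ |\hat{\mathcal F}|\le e^{pa}\}$ is rare. Together with $\mathbb Q(\boldsymbol U\in\mathcal R)\to1$, this proves the claim. ∎

### A.3 Proof of Theorem 2

The right derivative of $\beta b+\psi_0(\beta)$ at zero is $b-\mathbb EW/2=(\varepsilon-\bar\varepsilon)\rho<0$. The minimizer therefore satisfies $\beta>0$, and $g$ is nonconstant given $Z$. Strict Jensen's inequality gives $\kappa(Z)<1$, so $\Delta>0$. Also $\kappa(Z)\ge1/2$, because $\sqrt g+\sqrt{1-g}\ge1$.

In the comparison experiment, define

$$
G(\boldsymbol u)=\frac{e^{-\beta\langle\boldsymbol u,\boldsymbol W\rangle}}{\prod_j(1+e^{-\beta W_j})},\qquad
T=|\hat{\mathcal F}|^{-1/2}\sum_{\boldsymbol u\in\hat{\mathcal F}}\sqrt{G(\boldsymbol u)},
$$

with $T=0$ if $\hat{\mathcal F}$ is empty. By (7), the law of large numbers, and Theorem 1(i), uniformly over $\boldsymbol u\in\mathcal R$,

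$$
\log G(\boldsymbol u)\ge-p\{\beta b+\psi_0(\beta)\}-o_{\mathbb Q}(p)=-\log|\mathcal R|-o_{\mathbb Q}(p).
$$

Consequently,

$$
|\hat{\mathcal F}\cap\mathcal R|^2\le e^{o_{\mathbb Q}(p)}\,T^2\,|\hat{\mathcal F}|\,|\mathcal R| .
$$

The Cauchy–Schwarz inequality and conditional independence give

$$
\mathbb E_{\mathbb P}(T\mid\boldsymbol Z)\le\Big[\sum_{\boldsymbol u\in\{0,1\}^p}\big\{\mathbb E_{\mathbb P}\big(\sqrt{G(\boldsymbol u)}\mid\boldsymbol Z\big)\big\}^2\Big]^{1/2}=\prod_j\kappa(Z_j)^{1/2}.
$$

By Hoeffding's inequality, $\sum_j\log\kappa(Z_j)\le-p(\Delta-\gamma/4)$ outside a rare event. Markov's inequality, conditionally on $\boldsymbol Z$, then shows that $\{T^2>e^{-p(\Delta-\gamma/2)}\}$ is rare. This proves the overlap bound.

Finally, apply the bound to the equivariant sets of Theorem 4, whose proof does not use the present theorem. For large $p$, with positive probability,

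$$
e^{p(\Delta-\gamma)}|\mathcal R|\le|\hat{\mathcal R}^{\rm out}|\le e^{p(\Sigma_{\rm out}+\gamma)} .
$$

If $\varepsilon>\varepsilon_c$, we likewise have $e^{p(\Sigma_{\rm in}-\gamma)}\le|\hat{\mathcal R}^{\rm in}|\le e^{-p(\Delta-\gamma)}|\mathcal R|$. Let $p\to\infty$ and then $\gamma\downarrow0$. For $\varepsilon<\varepsilon_c$, the inner inequality holds because $\Sigma_{\rm in}=-\infty$. ∎

### A.4 Proof of Theorem 3

Fix $C>0$. Uniformly over integers $0\le m\le Cs$ and $p-Cs\le p'\le p$,

$$
\log\binom{p'}m=m\lambda+O(s),\qquad \log\sum_{i\le m}\binom{p'}i=m\lambda+O(s). \tag{8}
$$

Indeed, for $m\ge1$ both counts lie between $(p'/m)^m$ and $(ep/m)^m$, and $m|\log(s/m)|=O(s)$.

**Part (i).** An oracle model has at most $s$ components. Adding any $\lfloor\varepsilon s\rfloor$ further components gives a member of $\mathcal R$. This is the lower bound of Cui and Yang (2026), and (8) evaluates it.

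For the upper bound, fix $0<\eta<1$. At most $s/\eta$ coordinates have $x_j^2>\eta$. Also,

$$
R(S,\boldsymbol x)\ge M_1(\boldsymbol x)+(1-\eta)\,|\{j\in S:x_j^2\le\eta\}| .
$$

A member of $\mathcal R$ therefore contains at most $(\varepsilon s+1)/(1-\eta)$ coordinates with $x_j^2\le\eta$. Hence

$$
\log|\mathcal R|\le\frac{s\log2}{\eta}+\frac{\varepsilon s+1}{1-\eta}\,\lambda+O(s).
$$

Let $p\to\infty$ and then $\eta\downarrow0$. This part uses only $s\to\infty$ and $s=o(p)$.

**A comparison experiment.** Condition on the positions and values of the strong components, and relabel their positions as $A$. The bounds below do not depend on this conditioning. Put $V=\sum_{j\notin A}x_j^2$. For large $p$,

$$
V\le\max(B^2,1)\,s,\qquad k+V=M_1(\boldsymbol x)+D. \tag{9}
$$

Let $\mathbb P$ differ from $\mathbb Q$ only in that $Z_j$ has mean zero for $j\notin A$. Then $\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=V/2=O(s)$. By (6), $\mathbb Q(E)\to0$ whenever $s^{-1}\log\mathbb P(E)\to-\infty$. Under $\mathbb P$, the arrangement of the coefficients outside $A$ is uniform and independent of $\hat{\mathcal F}$.

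**Part (ii).** If $\hat{\mathcal F}\ne\varnothing$, choose $\hat S\in\hat{\mathcal F}$ maximizing $m=|\hat S\setminus A|$, with a fixed rule for ties. Put $Y=\sum_{j\in\hat S\setminus A}(x_j^\pi)^2$. Under $\mathbb P$, given $\boldsymbol Z$, this is the sum of a sample of size $m$ drawn without replacement. Its exponential moments are at most those for sampling with replacement (Hoeffding, 1963, Theorem 4). For fixed $t>0$ and $m\le(1+\varepsilon)s$,

$$
\mathbb E_{\mathbb P}(e^{tY}\mid\boldsymbol Z)\le\Big(\frac1{p-k}\sum_{j\notin A}e^{tx_j^2}\Big)^m\le\exp\Big(\frac{mte^{tB^2}V}{p-k}\Big)=e^{o(s)}.
$$

The event $\{m\le(1+\varepsilon)s,\ Y\ge\gamma s/2\}$ thus has $\mathbb P$-probability at most $e^{-t\gamma s/2+o(s)}$ for every fixed $t$. Its $\mathbb Q$-probability tends to zero.

Outside this event, $\varnothing\ne\hat{\mathcal F}\subseteq\mathcal R$ implies $m\le(1+\varepsilon)s$, and hence $Y<\gamma s/2$. By (9),

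$$
(1+\varepsilon)s\ge R(\hat S,\boldsymbol x^\pi)\ge k+m+V-Y\ge s-1+D+m-\gamma s/2 .
$$

Every $S\in\hat{\mathcal F}$ then satisfies $0\le|S\setminus A|\le\varepsilon s-D+\gamma s/2+1$. There are at most $2^k\le2^s$ choices of $S\cap A$. By (8),

$$
\log|\hat{\mathcal F}|\le(\varepsilon s-D+\gamma s/2+1)\lambda+O(s),
$$

which is eventually smaller than $(\varepsilon s-D+\gamma s)\lambda$. If $\varepsilon<\liminf D/s$, the latter quantity is negative for small $\gamma$, giving the second assertion.

**Part (iii).** Let $S^+$ be the image under the permutation of a fixed best model of size $m_+$. It belongs to $\mathcal R$. It contains $A$, since it consists of the $m_+\ge k$ largest squared coefficients. Under $\mathbb P$, the set $S^+\setminus A$ is uniform among $\binom{p-k}{m_+-k}$ sets and is independent of $\hat{\mathcal F}$. By (8),

$$
\mathbb P\big\{S^+\in\hat{\mathcal F},\ |\hat{\mathcal F}|\le e^{(m_+-k-\gamma s)\lambda}\big\}\le e^{-\gamma s\lambda+O(s)} .
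$$

Since $\lambda\to\infty$, the $\mathbb Q$-probability of this event tends to zero. ∎

### A.5 Proof of Theorem 4

**Part (i).** Take $\boldsymbol v=\boldsymbol x$. Condition (2) fails with probability at most $2pe^{-\tau^2/2}=\alpha/3$. Since $\operatorname{Var}(Z_j^2)=2+4x_j^2$, Chebyshev's inequality gives the same bound for (3). The summands in (4) are independent and centered, with second absolute moments at most one. Markov's inequality gives the same bound for (4). The inclusions follow from the definitions.

**Part (ii).** The empirical law of $Z_1,\ldots,Z_p$ converges in probability to the law of $Z$, together with its second moment. By the subsequence principle, it suffices to prove the bounds for deterministic data $\boldsymbol z$ with this convergence and with $\mathcal C\ne\varnothing$.

*Step 1: the joint empirical law.* We show that, for every continuous $f$ with $|f(v,z)|\le C(1+v^2)$,

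$$
\sup_{\boldsymbol v\in\mathcal C}\Big|\frac1p\sum_jf(v_j,z_j)-\mathbb Ef(X,Z)\Big|\to0 . \tag{10}
$$

Take any sequence $\boldsymbol v\in\mathcal C$. For $j\notin J(\boldsymbol v)$, condition (2) gives $|z_j|>2\tau$ and $|v_j|\le3|z_j|/2$. Uniform integrability of the $z_j^2$ therefore gives

$$
\sum_{j\notin J(\boldsymbol v)}(1+z_j^2+v_j^2)=o(p).
$$

In particular, $\sum_{j\in J(\boldsymbol v)}(z_j^2-1)=p\,\mathbb EX^2+o(p)$. Condition (3) first yields $\|\boldsymbol v\|^2=O(p)$, and then $p^{-1}\|\boldsymbol v\|^2\to\mathbb EX^2$.

The empirical laws of $(v_j,z_j)$ are thus tight. Let $\varphi$ be the characteristic function of a subsequential limit. Divide (4) by $p^2$ and use bounded convergence. Since $\Lambda$ has full support and $\varphi$ is continuous,

$$
\varphi(\zeta,\omega)=\varphi(\zeta+\omega,0)\,e^{-\omega^2/2}\quad\text{for all }\zeta,\omega .
$$

At $\zeta=0$, the left side equals $\mathbb Ee^{i\omega Z}=e^{-\omega^2/2}\,\mathbb Ee^{i\omega X}$. Hence $\varphi(\omega,0)=\mathbb Ee^{i\omega X}$, and the identity shows that the limit is the law of $(X,Z)$. Weak convergence and convergence of the second moments of the $v_j$ give (10).

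It follows that $(1+\varepsilon)s(\boldsymbol v)-p=pb+o(p)$ uniformly on $\mathcal C$. Every sequence $\boldsymbol v\in\mathcal C$ also satisfies Assumption 1 with the same $\nu$. Theorem 1(i), applied to vectors attaining $\underline N$ and $\overline N$, gives $\log(\overline N/\underline N)=o(p)$.

*Step 2: the inner set.* We use the standard identities for integrated quantiles (Rockafellar and Uryasev, 2002):

$$
H_{\rm in}(q)=\inf_t\big[qt+\mathbb E\{(W-t)_+\mid Z\}\big],\qquad
H_{\rm out}(q)=\sup_t\big[qt-\mathbb E\{(t-W)_+\mid Z\}\big]. \tag{11}
$$

The infimum can be approached in expectation by bounded continuous functions $t(Z)$. To see this, restrict $t$ to finite sets increasing to the rationals, and use monotone convergence. Then approximate the resulting simple function in $L^1$, noting that the expression is Lipschitz in $t$.

Let $\varepsilon>\varepsilon_c$. By Lemma 1, there are a continuous $q$ and a bounded continuous $t$ such that

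$$
\mathbb Eh(q(Z))>\max(\Sigma_{\rm in}-\gamma,0),\qquad b':=\mathbb E\big[q(Z)t(Z)+\{W-t(Z)\}_+\big]<b .
$$

Put $q_j=q(z_j)$ and $t_j=t(z_j)$. If $\langle\boldsymbol u,\boldsymbol t\rangle\le\langle\boldsymbol q,\boldsymbol t\rangle+\|\boldsymbol t\|$, then (10) gives, uniformly on $\mathcal C$,

$$
\sum_ju_j(v_j^2-1)\le\langle\boldsymbol u,\boldsymbol t\rangle+\sum_j(v_j^2-1-t_j)_+\le pb'+o(p).
$$

By (5), all such $\boldsymbol u\ne\boldsymbol 1$ belong to $\hat{\mathcal R}^{\rm in}$ for large $p$. Lemma 2 shows that there are at least $\exp\{p\,\mathbb Eh(q(Z))-o(p)\}$ of them.

*Step 3: the outer set.* Let $\beta$ attain $\Sigma_{\rm out}$. The function $h(q)-\beta qt+\beta\,\mathbb E\{(t-W)_+\mid Z\}$ is continuous, concave in $q\in[0,1]$, and convex in $t$. By (11) and the minimax theorem (Sion, 1958),

$$
\psi_{\rm out}(\beta)=\mathbb E\inf_t\big[\log(1+e^{-\beta t})+\beta\,\mathbb E\{(t-W)_+\mid Z\}\big].
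$$

As in Step 2, choose a bounded continuous $t(Z)$ that attains this value within $\gamma/2$, and put $t_j=t(z_j)$. If $\boldsymbol u\in\mathcal R(\varepsilon,\boldsymbol v)$ for some $\boldsymbol v\in\mathcal C$, then

$$
\langle\boldsymbol u,\boldsymbol t\rangle\le\sum_ju_j(v_j^2-1)+\sum_j(t_j-v_j^2+1)_+\le p\big[b+\mathbb E\{t(Z)-W\}_+\big]+o(p),
$$

uniformly in $\boldsymbol u$ and $\boldsymbol v$. Lemma 2 gives $\log|\hat{\mathcal R}^{\rm out}|\le p(\Sigma_{\rm out}+\gamma/2)+o(p)$.

**Part (iii).** Work on $\mathcal E$. All estimates below are uniform over the data in $\mathcal E$ and over $\boldsymbol v\in\mathcal C$.

*Step 1: truncated signal strengths.* By (2), $\max_j|v_j-x_j|\le2\tau$. Assumption 2 therefore gives $J(\boldsymbol v)=J(\boldsymbol x)=A^c$ for large $p$. Applying (3) to both vectors and using $V=O(s)$, we obtain

$$
\sum_{j\notin A}v_j^2=V+O(\sqrt p)=V+o(s). \tag{12}
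$$

In particular, $M_1(\boldsymbol v)=O(s)$. We next show that

$$
M_c(\boldsymbol v)=M_c(\boldsymbol x)+o(s)\quad\text{for every fixed }0<c\le1 . \tag{13}
$$

Apply the part of (4) with $\zeta=0$ to both vectors. For every fixed $T$, the triangle inequality gives

$$
\int_{-T}^T\Big|\sum_j(\cos\omega v_j-\cos\omega x_j)\Big|^2d\omega=O(p). \tag{14}
$$

Let $f(y)=\min(y^2,c)$. Choose a real, even Schwartz function $\chi$ with integral one and Fourier transform supported in $[-1,1]$. Put $\chi_T(y)=T\chi(Ty)$ and $f_T=f*\chi_T-(f*\chi_T)(0)$. Since $c-f$ is even and integrable, Fourier inversion gives

$$
f_T(y)=\int_{-T}^T(1-\cos\omega y)\,w_T(\omega)\,d\omega
$$

for a bounded function $w_T$. By (14), $\sum_j\{f_T(v_j)-f_T(x_j)\}=O(\sqrt p)$ for fixed $T$.

As $T\to\infty$, we have $f_T\to f$ uniformly, because $f$ is Lipschitz. The distributional second derivative of $f$ is $2\,\mathbf 1_{(-\sqrt c,\sqrt c)}-2\sqrt c\,(\delta_{\sqrt c}+\delta_{-\sqrt c})$. Hence $f_T''\to2$ uniformly on $|y|\le\sqrt c/2$. Since $f_T(0)=f_T'(0)=0$, these two facts give

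$$
\eta_T:=\sup_{y\ne0}\frac{|f_T(y)-f(y)|}{\min(y^2,1)}\to0 .
$$

Therefore

$$
|M_c(\boldsymbol v)-M_c(\boldsymbol x)|\le\eta_T\{M_1(\boldsymbol v)+M_1(\boldsymbol x)\}+O(\sqrt p).
$$

Letting $p\to\infty$ and then $T\to\infty$ proves (13).

Taking $c=1$ gives $s(\boldsymbol v)=s+o(s)$. The proof of Theorem 3(i) now applies to every sequence $\boldsymbol v\in\mathcal C$, so $\log(\overline N/\underline N)=o(s\lambda)$.

*Step 2: the inner set.* Suppose $\varepsilon s-D\ge\gamma s$, and put $m=\lfloor\varepsilon s-D-\gamma s/2\rfloor$. For every $S\supseteq A$ with $|S\setminus A|=m$, relations (9) and (12) give

$$
R(S,\boldsymbol v)\le k+m+V+o(s)\le(1+\varepsilon)s-\gamma s/2+o(s)\le(1+\varepsilon)s(\boldsymbol v)
$$

for large $p$. Thus $|\hat{\mathcal R}^{\rm in}|\ge\binom{p-k}m$, and (8) gives the stated bound.

*Step 3: the outer set.* Let $S\in\mathcal R(\varepsilon,\boldsymbol v)$. Since $v_j^2>1$ on $A$, we also have $S\cup A\in\mathcal R(\varepsilon,\boldsymbol v)$. Put $m=|S\cup A|$, which is $O(s)$. We claim that $m\le m_++o(s)$.

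Suppose $m>m_+$, and let $r(m)=\min_{|S'|=m}R(S',\boldsymbol x)$. Let $c_0$ be the $m$th largest value of $x_j^2$. An oracle model contains every component with $x_j^2>1$, so $c_0\le1$. Moreover,

$$
r(m)=(1-c_0)m+M_{c_0}(\boldsymbol x).
$$

Fix an integer $K$, and round $c_0$ up to $c\in\{1/K,\ldots,1\}$. Coordinatewise comparison gives $R(S\cup A,\boldsymbol v)\ge(1-c)m+M_c(\boldsymbol v)$. By (13), applied on this finite grid,

$$
r(m)\le(1-c)m+M_c(\boldsymbol x)+m/K\le(1+\varepsilon)s+m/K+o(s).
$$

Since $K$ is arbitrary, $r(m)\le(1+\varepsilon)s+o(s)$.

The function $r$ is convex, attains its minimum $s$ at an index at most $m_+$, and satisfies $r(m_++1)>(1+\varepsilon)s$. Hence

$$
r(m)\ge(1+\varepsilon)s+(m-m_+-1)\frac{\varepsilon s}{m_++1}.
$$

Since $m_+\le(1+\varepsilon)s$, the claim follows.

Every $S\in\hat{\mathcal R}^{\rm out}$ therefore has $|S\setminus A|\le m_+-k+o(s)$. Counting the at most $2^s$ choices of $S\cap A$ and applying (8) completes the proof. ∎

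### A.6 Proof of Proposition 1

Call $j$ *unresolved* if $t_j^-=0$ and $t_j^+\ge2+\varepsilon$. Fix $0<\eta<1$. For large $p$,

$$
F_{1,0}(\eta^{-2})<1-\frac\alpha{2p},\qquad F_{1,2+\varepsilon}(\eta^2)>\frac\alpha{2p}.
$$

Since $F_{1,t}(y)$ increases in $y$ and decreases in $t$, every $j$ with $\eta\le|Z_j|\le1/\eta$ is then unresolved.

Under either assumption, the empirical law of the $Z_j$ converges weakly in probability to a law with a density. Under Assumption 2 this law is $N(0,1)$, because $s=o(p)$. The number $d$ of indices that are not unresolved is therefore $o_P(p)$.

At $v_j^2=t_j^-$, the oracle risk is at most $d+1$. A member $S$ of the inner set must thus have $|S|\le(1+\varepsilon)(d+1)$. At $v_j^2=t_j^+$, its risk is at least $(2+\varepsilon)(p-d-|S|)$, while the oracle risk is at most $p$. These requirements are incompatible with probability tending to one.

For the outer set, take $v_j^2=1$ at the unresolved indices and $v_j^2=t_j^-$ elsewhere. Every nonempty set of unresolved indices, together with $\{j:v_j^2>1\}$, is an oracle model at $\boldsymbol v$. The outer set therefore contains at least $2^{p-d}-1$ models. ∎

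## References

Barvinok, A. and Samorodnitsky, A. (2007). Random weighting, asymptotic counting, and inverse isoperimetry. *Israel Journal of Mathematics*, 158, 159–191. arXiv:math/0302177.

Breiman, L. (2001). Statistical modeling: The two cultures. *Statistical Science*, 16, 199–231.

Cox, D. R. and Battey, H. S. (2017). Large numbers of explanatory variables, a semi-descriptive analysis. *Proceedings of the National Academy of Sciences*, 114, 8592–8595.

Csiszár, I. and Körner, J. (2011). *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press.

Cui, G. and Yang, Y. (2026). Model selection and averaging: Signal strength, ordering, and oracle risks. arXiv:2611.29189.

Ferrari, D. and Yang, Y. (2015). Confidence sets for model selection by F-testing. *Statistica Sinica*, 25, 1637–1658.

Fisher, A., Rudin, C. and Dominici, F. (2019). All models are wrong, but many are useful: Learning a variable's importance by studying an entire class of prediction models simultaneously. *Journal of Machine Learning Research*, 20(177), 1–81.

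Hansen, P. R., Lunde, A. and Nason, J. M. (2011). The model confidence set. *Econometrica*, 79, 453–497.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Jin, J. (2008). Proportion of non-zero normal means: Universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society, Series B*, 70, 461–493.

Lei, J. (2020). Cross-validation with confidence. *Journal of the American Statistical Association*, 115, 1978–1997.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Paes, L. M., Cruz, R., Calmon, F. P. and Diaz, M. (2023). On the inevitability of the Rashomon effect. In *IEEE International Symposium on Information Theory*.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*.

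Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26, 1443–1471.

Semenova, L., Rudin, C. and Parr, R. (2022). On the existence of simpler machine learning models. In *ACM Conference on Fairness, Accountability, and Transparency*.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8, 171–176.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 73–205.
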